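# Chaotic relative motion of fronts in symmetrically coupled neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two fronts in weakly coupled neural field layers either phase-lock or drift apart. We ask whether this alternative persists for $N$ identical layers when all weights are symmetric, so that the network is formally a gradient system. We fix a smooth bistable firing rate and a positive, even, exponentially localized intralaminar kernel, and couple all pairs of layers through one even kernel $J$. The leading order interaction of two fronts is reciprocal for every $J$ if and only if the uncoupled speed $c$ is zero. Whenever $c\neq0$, suitable sign-changing kernels $J$ give stable oscillations with three layers and a Lorenz attractor with four. With $N\ge4$ layers, Poincaré maps of the relative motion approximate, on any ball, any diffeomorphism of $\mathbb R^{N-2}$ with constant positive Jacobian. These results hold for the full noise-free field equations at all sufficiently weak coupling, where the layer counts are optimal. The same motions occur in a single population with an even kernel and an increasing staircase firing rate.

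## 1. Introduction

A weakly perturbed front in a neural field is well described by an effective equation for its position. Such equations were derived for noisy fronts in [8], and have been justified in several settings [1, 16, 17]. Kilpatrick [15] found that coupling between layers pulls fronts together and reduces their wandering. Here we study what else such coupling can do.

Consider $N$ identical layers,

$$\partial_tu_j=-u_j+w*F(u_j)+\epsilon^{1/2}\sum_{k\ne j}J*F(u_k),\qquad x\in\mathbb R, \tag{1.1}$$

where $F$ is an increasing firing rate and the kernels $w$ and $J$ are even. For $\epsilon=0$ each layer carries a front $U_0(x-ct-\Delta_j)$. With additive noise of size $\epsilon^{1/2}$, the method of Bressloff and Kilpatrick [7] gives the nonlinear Langevin system

$$d\Delta=\epsilon^{1/2}X_J(\Delta)\,dt+\epsilon^{1/2}d\widehat W,\qquad X_J(\Delta)_j=\sum_{k\ne j}A_J(\Delta_j-\Delta_k), \tag{1.2}$$

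where $-A_J$ is their function $G$. For two layers without noise, they found that the fronts lock or decouple. For $N$ layers, they anticipated Ornstein–Uhlenbeck fluctuations about a locked state. This raises a question: *must symmetrically coupled fronts either lock or come apart?*

There are good reasons to expect so. Symmetric weights give (1.1) the energy functional of Hopfield [14], which excludes sustained oscillations on a bounded domain. This variational structure also yields traveling fronts [4, 5]. A single bistable excitatory layer converges to its front [9]. For gradient systems $u_t=u_{xx}-\nabla V(u)$ with a generic coercive potential, Risler [19] proved that every bistable solution resolves into traveling fronts and stationary patterns. The familiar oscillating fronts of neural field theory use adaptation and an inhomogeneous input [6].

We show that the answer is nevertheless negative for *every* single-layer model that satisfies the hypotheses of §2 and has $c\neq0$. Only the weak even kernel $J$ has to be chosen. Three fronts can then oscillate, and four can follow the Lorenz equations to any accuracy. For $N\ge4$, the return map can approximate any diffeomorphism of constant positive Jacobian in dimension $N-2$, which is the largest dimension available. All statements about the full field concern the noise-free equations.

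The closest result we know is that of Chirilus-Bruckner, van Heijster and Rademacher [10]. They obtain Shil'nikov chaos for a front in a FitzHugh–Nagumo-type system by choosing a nonlinear coupling to three slow fields, with no gradient constraint. The strategy of realizing prescribed dynamics on an invariant manifold is due to Poláčik, Vakulenko and others [18, 23], for equations without gradient structure. Finite symmetric networks can simulate general computations, but only during a transient [20]. In our setting the motion persists for all time.

In §2 we reduce (1.1) exactly to an equation for the front positions. In §3 we show that propagation destroys reciprocity, and identify a family of interactions that one even kernel can generate. Three and four layers are treated in §4, return maps in §5, and a single population in §6.

## 2. Fronts in weakly coupled layers

We assume the following throughout.

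**(H1)** The kernel $w\in W^{1,1}(\mathbb R)$ is positive and even with unit mass, and the set of $\lambda$ for which $\int w(x)e^{\lambda x}dx<\infty$ is open.

**(H2)** The function $F$ is smooth, $F'>0$, and each derivative of $F$ is bounded. The equation $F(u)=u$ has consecutive roots $u_-<u_0<u_+$ with $F'(u_\pm)<1<F'(u_0)$.

Ermentrout and McLeod [12] proved that there is then a decreasing front $U_0(x-ct)$ with $U_0(\mp\infty)=u_\pm$, whose speed has the sign of $\int_{u_-}^{u_+}(F(u)-u)\,du$. The exponential kernel and bistable sigmoid of [7] are included, with $c\ne0$ unless the threshold is $1/2$.

Let $\mathcal X$ be the space of bounded uniformly continuous functions with the supremum norm. Write $\check f(x)=f(-x)$, $\delta=\epsilon^{1/2}$ and $\mathbf 1=(1,\dots,1)$, and set

$$Rf=\int_0^\infty e^{-s}f(\cdot+cs)\,ds,\qquad K=Rw,\qquad P=-U_0',\qquad b=F'(U_0).$$

The front equation reads $U_0=K*F(U_0)$. Since $K'\in L^1$, the front is smooth, and its derivatives are bounded and vanish at infinity. Moreover $P=K*(bP)>0$.

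### 2.1. Linear stability and the adjoint null vector

The linearization in the moving frame is $\widehat Lf=cf'-f+w*(bf)$. Its properties are essentially known [9, 12], and we derive them in the form needed later.

Let $\beta=\max F'(u_\pm)$ and fix $\theta\in(\beta,1)$. Split $b=b_0+b_1$ with $b_0=\min(b,\theta)$, so that $b_1$ is supported in a compact interval $I$. For real $f\in\mathcal X$ we have

$$f\le K*(bf)\quad\Longrightarrow\quad f\in\mathbb RP\ \text{ and hence }\ f=K*(bf). \tag{2.1}$$

Indeed, after subtracting a multiple of $P$ we may suppose that $\max_If=0$. Then $\sup f_+\le\theta\sup f_+$, so $f\le0$. Evaluating the inequality at a zero of $f$ gives $f\equiv0$.

Replacing $b$ by $b_0$ in $\widehat L$ gives a semigroup of norm at most $e^{-(1-\theta)t}$, and $f\mapsto w*(b_1f)$ is compact. Hence $e^{t\widehat L}$ is quasi-compact [11, §V.3]. That is, the spectrum in $\operatorname{Re}\lambda\ge0$ consists of finitely many eigenvalues of finite multiplicity, and the complementary part decays exponentially.

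An eigenfunction with $\operatorname{Re}\lambda\ge0$ satisfies

$$f=\int_0^\infty e^{-(1+\lambda)s}\,[w*(bf)](\cdot+cs)\,ds,$$

so $|f|\le K*(b|f|)$. By (2.1) this is an equality. Equality in the triangle inequality forces $\lambda=0$ and $f\in\mathbb CP$. A real solution of $\widehat Lf=P$ would satisfy $f=K*(bf)-RP$, contradicting (2.1). Thus $e^{t\widehat L}$ converges exponentially to a projection $f\mapsto P\,\ell(f)$. Here $\ell(P)=1$, and $\ell\ge0$ because the semigroup is positive.

The identity $\ell(\widehat LRf)=0$ gives

$$\ell(f)=\ell\big(w*(b_0Rf)\big)+\int\ell\big(w(\cdot-x)\big)\,b_1(x)\,Rf(x)\,dx.$$

The last term pairs $f$ with an $L^1$ function. The operator in the first term has norm at most $\theta$, as does its transpose on $L^1$. Iterating shows that $\ell(f)=\int\mathcal Vf$ with $\mathcal V\in L^1$, and that

$$\mathcal V=R^*\big(b\,(w*\mathcal V)\big), \tag{2.2}$$

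where $R^*$ is $R$ with $c$ replaced by $-c$. It follows from (2.2) that $\mathcal V>0$ and, by induction, that all derivatives of $\mathcal V$ are integrable. Finally, for some $\gamma>0$,

$$\|e^{t(\widehat L-P\ell)}\|\le Ce^{-\gamma t},\qquad \ell\, e^{t(\widehat L-P\ell)}=e^{-t}\ell. \tag{2.3}$$

With this normalization, the interaction function in (1.2) is

$$A_J(s)=\int J(x)\,\Theta(x-s)\,dx,\qquad \Theta(s)=\int\mathcal V(\xi)F(U_0(\xi-s))\,d\xi. \tag{2.4}$$

### 2.2. Exact reduction to the front positions

We use a form of the classical integral manifold theorem (compare [13, Ch. 9]). Consider

$$\dot a=c\mathbf 1+\delta\,m(a)V,\qquad \dot V=\mathcal A(a)V+g(a)+\delta\mathcal R(a,V), \tag{2.5}$$

where $a\in\mathbb R^N$, $V$ lies in a Banach space, and $m(a)$ and $\mathcal A(a)$ are bounded linear maps.

**Lemma 1.** *Let $r\ge1$. Suppose that $m,\mathcal A,g,\mathcal R$ are bounded in $C^{r+3}$ for $V$ in bounded sets. Suppose that the solution operator $\Phi(t,a)$ of $\dot V=\mathcal A(a+ct\mathbf 1)V$ has norm at most $Ce^{-\gamma t}$. The data may depend on $\delta$ provided the bounds do not. Put*

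$$V_0(a)=\int_0^\infty\Phi(t,a-ct\mathbf 1)\,g(a-ct\mathbf 1)\,dt.$$

*For small $\delta$ there is an invariant graph $V=V_\delta(a)$ with $\|V_\delta-V_0\|_{C^r}=O(\delta)$. It consists of the entire solutions contained in the tube $\|V-V_0(a)\|\le1$. Every solution starting in this tube converges exponentially to a solution on the graph, whose initial value of $a$ differs by $O(\delta)$.*

*Proof.* By Duhamel's formula the $a$-derivatives of $\Phi$ also decay exponentially, so $V_0$ is bounded in $C^{r+3}$. Replacing $V$ by $V-V_0(a)$ removes $g$ and alters only the $O(\delta)$ terms.

Fix $T$ such that multiplication by $\Phi(T,\cdot)$ has norm at most $1/4$ on $C^0$ and on $C^{r+1}$. In the tube, the time-$T$ map is

$$(a,V)\mapsto(a+cT\mathbf 1,\ \Phi(T,a)V)+O(\delta)\quad\text{in }C^{r+1}.$$

For small $\delta$, it takes the graph of any $h$ with $\|h\|_{C^{r+1}}\le1$ to the graph of a function $\mathcal Th$, with

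$$\|\mathcal Th\|_{C^{r+1}}\le\tfrac12\|h\|_{C^{r+1}}+C\delta,\qquad \|\mathcal Th_1-\mathcal Th_2\|_{C^0}\le\tfrac12\|h_1-h_2\|_{C^0}.$$

By interpolation, $\mathcal T^n0$ converges in $C^r$ to a fixed point of size $O(\delta)$.

The vertical distance to its graph is at least halved at each step. Hence every entire solution in the tube lies on the graph. Conversely, a solution through the graph has $V=O(\delta)$ at all times, and so stays on it.

Let $f$ be the map induced on the base of the graph, and let $(a_n,V_n)$ be any forward orbit in the tube. Then $a_{n+1}=f(a_n)+O(\delta2^{-n})$, while $f^{-1}$ has Lipschitz constant $1+O(\delta)$. Therefore $f^{-n}(a_n)$ converges to some $a_*$, and $a_n-f^n(a_*)=O(\delta2^{-n})$. ∎

To apply the lemma, let a subscript $a_j$ denote translation by $a_j$, so that $U_{a_j}=U_0(\cdot-a_j)$, and write $u_j=U_{a_j}+\delta V_j$. In the spirit of [16], we let the phase relax instead of imposing orthogonality. Substitution shows that $u$ solves (1.1) whenever $(a,V)$ solves (2.5) with

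$$(mV)_j=\ell_{a_j}(V_j),\qquad g_j=\sum_{k\ne j}J*F(U_{a_k}),$$

$$(\mathcal AV)_j=-V_j+w*(b_{a_j}V_j)-P_{a_j}\ell_{a_j}(V_j),$$

and with $\mathcal R$ collecting the Taylor remainders of $F$.

These maps have the required smoothness. In the moving frame each block of the linear equation is generated by $\widehat L-P\ell$. Thus (2.3) gives both the decay of $\Phi$ and

$$(mV_0)_j=\ell_{a_j}(g_j)=X_J(a)_j.$$

The characterization by entire solutions shows that the graph is invariant under spatial translations. We have proved the following.

**Proposition 2.** *Let $J\in L^1$ and $r\ge1$. For small $\epsilon$, equation (1.1) has an invariant family of states $u_j=U_0(x-ct-\Delta_j)+O(\epsilon^{1/2})$, parametrized by $\Delta\in\mathbb R^N$. It attracts a neighborhood in $\mathcal X^N$ with asymptotic phase. On this family*

$$\dot\Delta=\epsilon^{1/2}X^\epsilon(\Delta),\qquad \|X^\epsilon-X_J\|_{C^r}=O(\epsilon^{1/2}),$$

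*and $X^\epsilon$ is unchanged by a common shift of the $\Delta_j$.*

We call the flow of $X^\epsilon$ on $\mathcal Q=\mathbb R^N/\mathbb R\mathbf 1$ the *relative flow*. Its equilibria are the phase-locked states. The attractors constructed below describe the long-time behavior of open sets of initial data for (1.1).

From now on, vector fields are taken modulo $\mathbf 1$. *Local convergence* means convergence of all derivatives on compact sets.

## 3. Breakdown of reciprocity

Put $q=bP$ and define

$$\rho(s)=\Theta'(s)=\int\mathcal V(\xi)\,q(\xi-s)\,d\xi,\qquad \rho_\pm=\tfrac12(\rho\pm\check\rho). \tag{3.1}$$

The function $\rho$ is positive. It and all its derivatives are integrable and vanish at infinity.

Call the interaction *reciprocal* if $A_J(s)+A_J(-s)$ is constant. Two fronts then push each other equally and oppositely, up to a common drift, and $X_J$ is a gradient on $\mathcal Q$. For even $J$,

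$$\frac{d}{ds}\big[A_J(s)+A_J(-s)\big]=-2\int J(x)\rho_-(x-s)\,dx.$$

So all even kernels give reciprocal interactions precisely when $\rho$ is even.

### 3.1. Asymmetric response of a moving front

If $c=0$, then (2.1) and (2.2) show that $w*\mathcal V$ is a multiple of $P$. Hence $\mathcal V$ is a multiple of $q$, and $\rho$ is even.

Suppose that $c>0$. We show that the two tails of $\rho$ decay at different rates. Set $p=b\,(w*\mathcal V)$, so that $\mathcal V=R^*p$. The positive bounded functions $q$ and $\check p$ satisfy

$$q=b\,(K*q),\qquad \check p=\check b\,(K*\check p). \tag{3.2}$$

Write $\mathcal Lf(\lambda)=\int f(x)e^{\lambda x}dx$, allowing the value $+\infty$. For $|c\lambda|<1$,

$$\mathcal LK(\lambda)=\frac{\mathcal Lw(\lambda)}{1+c\lambda},\qquad \mathcal L\rho(\lambda)=\frac{\mathcal L\check p(-\lambda)\,\mathcal Lq(-\lambda)}{1-c\lambda}. \tag{3.3}$$

By (H1), $\mathcal LK(-\lambda)$ increases continuously from $1$ to $\infty$ as $\lambda$ increases from $0$. Where finite, it exceeds $\mathcal LK(\lambda)$. We can therefore choose $0<\lambda<1/c$ with

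$$\beta\,\mathcal LK(\lambda)<1<\beta\,\mathcal LK(-\lambda).$$

Take $\theta\in(\beta,1)$ with $\theta\mathcal LK(\lambda)<1$. By (3.2), each $f\in\{q,\check p\}$ satisfies $f\le\theta K*f+f_1$ for some bounded, compactly supported $f_1\ge0$. Iteration gives $f\le\sum_n\theta^nK^{*n}*f_1$, so $\mathcal Lf(\lambda)<\infty$. By (3.3), $\mathcal L\rho(-\lambda)$ is finite.

On the other hand, one of $b,\check b$ tends to $\beta$ at $-\infty$. Let $f$ be the corresponding function in (3.2). Choose $\beta'<\beta$ and a truncation $K_n=K1_{[-n,n]}$ with $\beta'\mathcal LK_n(-\lambda)\ge1$. Then $f\ge\beta'K_n*f$ on some half-line $x\le x_0$.

Choose $\alpha>0$ so small that $z=\alpha e^{\lambda x}-f$ is nonpositive on $[x_0,x_0+n]$. On $x\le x_0$, the function $z$ is bounded above and satisfies $z\le\beta'K_n*z$. Since $\beta'<1$, it follows that $z\le0$ there. Hence $\mathcal Lf(-\lambda)=\infty$, and so $\mathcal L\rho(\lambda)=\infty$.

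Thus $\rho$ is not even. For $c<0$ the same argument applies after reflecting $x$. This proves the following.

**Theorem 3.** *Under (H1) and (H2), the interaction in (1.2) is reciprocal for every even $J\in L^1$ if and only if $c=0$. In particular, $\rho_-\ne0$ whenever $c\ne0$.*

Some inhibition is also needed before $X_J$ can sustain bounded relative motion. If $J>0$, then $A_J'<0$, and along an orbit of $X_J$ we have

$$\ddot\Delta_j=\sum_k|A_J'(\Delta_j-\Delta_k)|\,(\dot\Delta_k-\dot\Delta_j).$$

If the gaps stay bounded, then $\max_j\dot\Delta_j-\min_j\dot\Delta_j$ decays exponentially and the fronts lock.

### 3.2. Illustration for a Heaviside rate function

The high-gain limit is not used in our proofs, but it displays the mechanism. For $c>0$, the function $q$ becomes a point mass and $\mathcal V$ is proportional to $e^{-\xi/c}1_{\xi>0}$ [7]. Hence

$$\rho(s)\propto e^{-s/c}1_{s>0},\qquad \rho_-=-c\rho_+'.$$

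A moving front responds only to input received ahead of it, over the distance it travels in one membrane time constant. Two fronts therefore sample an even kernel at different distances.

### 3.3. Interactions generated by one even kernel

We first show that one kernel can act independently on all pairs of layers. Place the fronts near $\Delta_j^*=2^jD$, with $D$ large. The distances $x_{jk}=\Delta_j^*-\Delta_k^*$, $j>k$, are distinct multiples of $2D$.

For $\phi\in C_c^\infty$ and $d>0$, define the even kernel $\phi^{[d]}(x)=\phi(x-d)+\phi(-x-d)$. Then

$$A_{\phi^{[d]}}(s)=A_\phi(s-d)+A_{\check\phi}(s+d).$$

Each term tends locally to a constant as its argument tends to $\pm\infty$. So for $J=\phi^{[x_{jk}]}$ and $D\to\infty$, the field $X_J(\Delta^*+y)$ converges locally to a constant vector plus

$$A_\phi(s)e_j+A_{\check\phi}(-s)e_k=g_+(s)(e_j-e_k)+g_-(s)(e_j+e_k),\qquad s=y_j-y_k.$$

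This identity defines $g_\pm$, and (2.4) gives

$$g_\pm'(s)=-\int\phi(x)\rho_\pm(x-s)\,dx. \tag{3.4}$$

The constant vector can be adjusted freely. If $\int\chi=1$, the kernel $\chi^{[x_{jk}+D]}-\chi^{[x_{jk}-D]}$ contributes $(\int\rho)(e_j-e_k)$ in the limit, and these vectors span $\mathcal Q$.

By linearity, for any $\omega$ and any $\phi_{jk}\in C_c^\infty$, there are even kernels $J_D\in C_c^\infty$, bounded in $L^1$, such that $X_{J_D}(\Delta^*+y)$ converges locally to

$$Y(y)=\omega+\sum_{j>k}\ \sum_{\pm}g^{jk}_\pm(y_j-y_k)\,(e_j\mp e_k). \tag{3.5}$$

The orientation of a pair is immaterial, since reversing it replaces $\phi$ by $\check\phi$.

Now let $c\ne0$. The functions $g_+$ and $g_-$ come from the same $\phi$, but we can separate them on small scales. Let

$$E_m=\operatorname{span}\{\rho_+^{(i)},\rho_-^{(i)}:0\le i<m\}.$$

Suppose that $\rho_\sigma^{(m)}\notin E_m$ for a sign $\sigma$. Choose $\phi\in C_c^\infty$ orthogonal to $E_m$ but not to $\rho_\sigma^{(m)}$. Since $E_m$ is invariant under reflection, we may give $\phi$ the parity of $\rho_\sigma^{(m)}$. It is then also orthogonal to $\rho_{-\sigma}^{(m)}$. After normalization, (3.4) gives

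$$g_\sigma(s)-g_\sigma(0)=s^{m+1}+O(s^{m+2}),\qquad g_{-\sigma}(s)-g_{-\sigma}(0)=O(s^{m+2}).$$

Take $\phi_{jk}=h^{-m}\phi$ and cancel the constants with $\omega$. As $h\to0$, the rescaled field $h^{-1}Y(hy)$ converges locally to $(y_j-y_k)^{m+1}(e_j-\sigma e_k)$.

The condition $\rho_\sigma^{(m)}\notin E_m$ holds in three cases.

(i) It holds for $m=0$ and both signs, by Theorem 3. This gives all the fields $(y_j-y_k)e_j$, and hence every linear field on $\mathcal Q$.

(ii) It holds for $m=1$ and $\sigma=-$. Indeed, $\rho_-'$ is even and nonzero with zero integral, whereas the even elements of $E_1$ are multiples of $\rho_+>0$.

(iii) For at least one sign, it holds for all $m$. Since $\partial E_m\subset E_{m+1}$, failure for one $m$ implies failure for all larger $m$. If both signs failed, some $E_m$ containing $\rho$ would be invariant under differentiation. Then $\rho$ would be a nonzero integrable solution of a homogeneous ODE with constant coefficients, which is impossible.

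Adding kernels and approximating smooth functions by polynomials, we obtain the following.

**Proposition 4.** *Let $c\ne0$. There is a sign $\sigma$, depending only on $w$ and $F$, such that every field*

$$\omega+My+\sum_{j>k}\Big[d_{jk}(y_j-y_k)^2(e_j+e_k)+f_{jk}(y_j-y_k)(e_j-\sigma e_k)\Big] \tag{3.6}$$

*is a local limit of rescalings of fields (3.5). Here $\omega\in\mathcal Q$, the linear map $M$ of $\mathcal Q$, the numbers $d_{jk}$ and the smooth functions $f_{jk}$ are arbitrary.*

Consider any property of vector fields that is invariant under affine coordinate changes and persists under $C^r$-small perturbations on a compact set. If some field (3.5) or (3.6) has it, then so does $X_J$ for some even $J\in C_c^\infty$. By Proposition 2, so does the relative flow for all small $\epsilon$. It therefore suffices to work with (3.5) and (3.6).

## 4. Periodic and chaotic motion in three and four layers

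### 4.1. Three layers

In (3.5), take $\omega=0$ and use the same $\phi$ for the three cyclically ordered pairs. The gaps $s_j=y_{j+1}-y_j$ sum to zero and satisfy

$$\dot s_j=2g_+(s_j)-g_+(s_{j+1})-g_+(s_{j-1})+g_-(s_{j+1})-g_-(s_{j-1}).$$

Setting $s_j=ze^{2\pi ij/3}+\text{c.c.}$ gives

$$\dot z=\gamma_1z+\gamma_2\bar z^2+3\gamma_3|z|^2z+O(|z|^4),$$

where the $\gamma_m$ are the Taylor coefficients of $3g_++i\sqrt3\,g_-$ at zero.

For $c\ne0$, the functions $\rho_-$, $\rho_+$ and $\rho_+''$ are linearly independent, by parity and because $\int\rho_+''=0$. By (3.4) we can prescribe

$$g_-'(0)=1,\qquad g_+'(0)=\mu,\qquad g_+'''(0)=-1,$$

with $\phi$ affine in $\mu$. At $\mu=0$, the normal form transformation that removes $\bar z^2$ adds $-2i|\gamma_2|^2/(3\sqrt3)$ to the coefficient of $|z|^2z$. The real part of that coefficient thus remains negative. A supercritical Hopf bifurcation gives a hyperbolic attracting cycle for small $\mu>0$.

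### 4.2. Four layers

Identify $\mathcal Q$ with $\mathbf 1^\perp$, and choose an orthonormal basis $n_1,n_2,n_3$ such that $n_1$ has distinct entries. Define

$$\Omega=\tfrac12(n_3n_2^T-n_2n_3^T),\qquad d_{jk}=\frac{\Omega_{jk}}{(n_1)_k-(n_1)_j}.$$

Then $d_{jk}=d_{kj}$, and the quadratic term in (3.6) is $Q(y)_j=\sum_{k\ne j}d_{jk}(y_k-y_j)^2$. Since $\Omega\mathbf 1=\Omega n_1=0$, expanding the square gives

$$Q(z_1n_1+y')=2z_1\Omega y'+Q(y').$$

In the coordinates $y=z_1n_1+\eta(z_2n_2+z_3n_3)$, this term becomes $(0,-z_1z_3,z_1z_2)+O(\eta)$. The linear part of (3.6) is arbitrary. So with $f_{jk}=0$ we obtain, up to a local error $O(\eta)$,

$$\dot z_1=10(z_2-z_1),\qquad \dot z_2=28z_1-z_2-z_1z_3,\qquad \dot z_3=z_1z_2-\tfrac83z_3. \tag{4.1}$$

Tucker [21] proved that (4.1) has a robust strange attractor. That is, every field sufficiently close to (4.1) on a large ball, in $C^r$ with $r$ large, has a transitive singular hyperbolic Lorenz attractor; see also [3]. We conclude as follows.

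**Theorem 5.** *Assume (H1), (H2) and $c\ne0$.*

*(a) For $N=3$ there is an even $J\in C_c^\infty$ such that, for all small $\epsilon$, the relative flow of (1.1) has a hyperbolic attracting periodic orbit.*

*(b) For $N=4$, fix a ball, an order $r$ and a tolerance. There are an even $J\in C_c^\infty$ and affine coordinates on $\mathcal Q$ such that, for all small $\epsilon$, the field $X^\epsilon$ is within that tolerance of (4.1) in $C^r$ on the ball. In particular, the relative flow can have a Lorenz attractor.*

Neither number of layers can be lowered. For $N=2$ the relative flow is one-dimensional. For $N=3$ it is planar, and the Poincaré–Bendixson theorem excludes chaos.

## 5. Return maps for $N$ layers

Let $N\ge4$. A field (3.6) contains only finitely many functions of one variable. Nevertheless, its return maps can approximate general maps of $N-2$ variables. We first let the fronts move at different speeds through a sequence of localized interactions, and then bend their path into a loop.

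### 5.1. Scattering by localized interactions

Set $v_j=2^j$ and $\beta_{jk}=e_j-\sigma e_k$. Let $Z=\mathcal Q/\mathbb Rv$, which has dimension $N-2$. A *gate* is a field

$$\Gamma(y)=\sum_{j>k}f_{jk}(y_j-y_k)\beta_{jk},\qquad f_{jk}\in C_c^\infty,\qquad |f_{jk}|\le\frac1{2N}.$$

Along $\dot y=v+\Gamma(y)$, every gap $y_j-y_k$ with $j>k$ grows at rate at least one. So each orbit equals $y^\pm+tv$ for large $\pm t$. The map $y^-\mapsto y^+$ induces a *scattering map* of $Z$.

Let $\mathcal G$ be the closure, under local convergence, of the finite compositions of scattering maps and translations. It is closed under composition. We claim that

$$\mathcal G\text{ contains every smooth diffeomorphism of }Z\text{ with Jacobian }1. \tag{5.1}$$

Let $\mathfrak g$ be the set of smooth, globally Lipschitz fields on $Z$ whose flows lie in $\mathcal G$ for all real times. By Trotter's product formula, $\mathfrak g$ is a vector space. It contains every smooth Lipschitz field that is a local limit of its elements.

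*Step 1: two simultaneous interactions.* For a triple $\tau=\{i,j,k\}$, put

$$\alpha_1(y)=\frac{y_i-y_j}{v_i-v_j},\qquad \alpha_2(y)=\frac{y_i-y_k}{v_i-v_k},\qquad \beta_1=\beta_{ij},\qquad \beta_2=\beta_{ik}.$$

Take $\Gamma=\eta\sum_{m=1}^2\psi_m'(\alpha_m(y))\beta_m$, with $\psi_m\in C_c^\infty$ and $\eta$ small. The orbit with $y^-=y$ is

$$y+tv+\eta\sum_m\psi_m(t+\alpha_m(y))\beta_m+O(\eta^2).$$

Consequently, locally with all derivatives,

$$y^+=y+\eta^2\sum_{m,n}\alpha_m(\beta_n)\,\beta_m\int\psi_m''(t+\alpha_m(y))\,\psi_n(t+\alpha_n(y))\,dt+O(\eta^3).$$

The terms with $m=n$ are constant and can be removed by a translation. After integration by parts, the other two terms add up to $\eta^2\Psi(\alpha_1(y)-\alpha_2(y))\gamma_i$, where

$$\Psi(s)=\int\psi_1''(t+s)\psi_2(t)\,dt,\qquad \gamma_i=\frac{\beta_{ij}}{v_i-v_j}+\frac{\beta_{ik}}{v_i-v_k}.$$

Iterating this map is Euler's method with step $\eta^2$, and either sign of $\Psi$ is available. Hence $\Psi(\alpha_1-\alpha_2)\gamma_i\in\mathfrak g$. Taking $\psi_2$ to be an approximate identity, we can approximate any smooth $\Psi$ locally.

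The form $\alpha_1-\alpha_2$ is a nonzero multiple of

$$\lambda_\tau(y)=(v_j-v_k)y_i+(v_k-v_i)y_j+(v_i-v_j)y_k.$$

Permuting $i,j,k$, we conclude that $\Psi(\lambda_\tau)\gamma\in\mathfrak g$ for every smooth Lipschitz $\Psi$ and every $\gamma$ in $W_\tau=\operatorname{span}(\gamma_i,\gamma_j,\gamma_k)\subset\mathbb R^N$.

If $\sigma=+$, then $\gamma_i+\gamma_j-\gamma_k=2(e_i-e_j)/(v_i-v_j)$. So $W_\tau$ is the plane of vectors supported on $\tau$ with zero sum. If $\sigma=-$, then $\lambda_\tau(\gamma_i)=0$, and $\gamma_i,\gamma_j$ are independent. So $W_\tau$ is the plane of vectors supported on $\tau$ and annihilated by $\lambda_\tau$.

*Step 2: all shears.* Fix $\tau$. Let $\Sigma\subset\mathbb R^N$ be the space of all $\gamma$ such that $\Psi(\lambda_\tau)\gamma\in\mathfrak g$ for every smooth Lipschitz $\Psi$. It contains $W_\tau$ and $\mathbf 1$.

For $l\notin\tau$, put $\tau'=\{i,j,l\}$. The vectors of $W_\tau$ supported on $\{i,j\}$ form a line, spanned by

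$$\gamma=e_i-e_j\quad(\sigma=+),\qquad \gamma=(v_i-v_k)e_i+(v_j-v_k)e_j\quad(\sigma=-).$$

In the two cases, $\lambda_{\tau'}(\gamma)$ equals $v_i+v_j-2v_l$ and $(v_i-v_j)(v_k-v_l)$ respectively. Both are nonzero.

Choose a nonzero $\gamma'\in W_{\tau'}\cap\ker\lambda_\tau$. The same computation with $k$ and $l$ exchanged shows that $\gamma'_l\ne0$. By Step 1, the linear map $E=\exp(\gamma'\otimes\lambda_{\tau'})$ and its inverse lie in $\mathcal G$. Since $E$ preserves $\lambda_\tau$, conjugation gives $E\Sigma\subset\Sigma$. Now $E\gamma-\gamma$ is a nonzero multiple of $\gamma'$, so $\gamma'\in\Sigma$.

As $l$ varies, these vectors and $W_\tau$ span a space of dimension $N-1$. It is $\ker\lambda_\tau$ if $\sigma=-$, and $\mathbf 1^\perp$ if $\sigma=+$. As $\mathbf 1\in\Sigma$, we have $\Sigma\supset\ker\lambda_\tau$ in both cases.

The forms $\lambda_{\{j,N-1,N\}}$, $j\le N-2$, are coordinates on $Z$. In these coordinates $\mathcal G$ contains all elementary shear matrices, and hence $SL(Z)$. Conjugating by $SL(Z)$, we find that $\mathfrak g$ contains every smooth Lipschitz shear field $\Psi(\lambda(z))\gamma$ with $\lambda(\gamma)=0$.

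*Step 3: volume-preserving maps.* The last step is a standard argument; compare [2, 22]. Let $T$ have Jacobian $1$. After composing with an affine map in $\mathcal G$, we may assume that $T(0)=0$ and $DT(0)=I$. The isotopy $T(tz)/t$ is then generated by a time-dependent divergence-free field.

Approximate this field by one that is piecewise constant in time. Write each piece as the divergence of an antisymmetric matrix field, and approximate the matrix field on a large compact set by trigonometric polynomials. Each resulting Fourier mode is a shear field, so their sum lies in $\mathfrak g$. This proves (5.1).

A composition of gates can be replaced by a single gate. Translations can be moved to the end of a composition, since a translate of a gate is a gate. Now shift the successive gates far apart along $v$ and add them. The supports for each pair become disjoint, so the sum is a gate. On a given compact subset of $Z$, its scattering map is the composition.

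Thus every map in (5.1) is a local limit of maps $S+z_*$, where $S$ is a single scattering map and $z_*$ is a constant.

### 5.2. Closing the loop

Let $p\in\mathcal Q$ now denote the vector with entries $p_j=v_j^2$. Write $\mathcal Q=\operatorname{span}(v,p)\oplus C$, where $\dim C=N-3\ge1$. Define

$$Mv=p,\qquad Mp=-v,\qquad M|_C=\mu I.$$

Then $e^{2\pi M}$ induces a linear map $\Lambda$ of $Z$ with determinant $e^{2\pi\mu(N-3)}$.

Given a diffeomorphism $T$ of $Z$ with constant positive Jacobian, choose $\mu$ so that $\Lambda^{-1}T$ has Jacobian $1$. By §5.1, there is a gate $\Gamma$ such that $\Lambda S$ plus a constant approximates $T$ on a given ball $B$. Consider

$$\dot y=v+L^{-1}My+L^{-1}\big[\nu_0+\nu_1(y/L-p)\big]+\Gamma(y), \tag{5.2}$$

where $\nu_0\in C$, $\nu_1\in\mathbb R$ and $L$ is large. This field has the form (3.6).

Its first two terms have the periodic orbit

$$y^0(t)=L\,[v\sin\vartheta+p(1-\cos\vartheta)],\qquad \vartheta=t/L.$$

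Along this orbit,

$$y^0_j-y^0_k=L(v_j-v_k)\big[\sin\vartheta+(v_j+v_k)(1-\cos\vartheta)\big].$$

All gaps vanish together at $\vartheta=0$. Each vanishes once more per period, when $\cot(\vartheta/2)=-(v_j+v_k)$, and there it has velocity $-(v_j-v_k)$. These second crossings occur at distinct angles, because the sums $2^j+2^k$ are distinct.

We follow $\zeta=y-y^0(t)$ through one lap, starting in a bounded set. At each crossing, $\Gamma$ acts for a time that is bounded as $L\to\infty$, so $\zeta$ stays bounded. Smooth dependence on parameters gives the following local limits.

- At $\vartheta=0$, equation (5.2) converges to $\dot y=v+\Gamma(y)$, and $\zeta$ undergoes the scattering map.
- At a second crossing, the limiting field is a constant plus one term $f_{jk}(y_j-y_k)\beta_{jk}$. The gap then solves an autonomous scalar equation and crosses the whole support of $f_{jk}$. So $\zeta$ is shifted by a constant that does not depend on $\nu_0$ or $\nu_1$.
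- Between crossings, the equation is affine, and its limit is $d\zeta/d\vartheta=M\zeta+\nu_0-\nu_1e^{\vartheta M}p$.

Identify $Z$ with the hyperplane $-t_0v+(\mathbb Rp\oplus C)$. Take $t_0$ so large that $B$ and its limiting image lie upstream of the gate. Composing the limits above, the Poincaré map after one lap converges on $B$, with all derivatives, to

$$z\mapsto\Lambda S(z)+z_0-2\pi\nu_1p+\Big(\int_0^{2\pi}e^{\mu\vartheta}d\vartheta\Big)\nu_0,$$

where $z_0$ is independent of $\nu_0$ and $\nu_1$. The last two terms supply any required constant. Poincaré maps of transverse sections depend continuously on the field in $C^r$, so we have proved the following.

**Theorem 6.** *Assume (H1), (H2), $c\ne0$ and $N\ge4$. Let $T$ be a smooth diffeomorphism of $\mathbb R^{N-2}$ with constant positive Jacobian. Let $B$ be a closed ball, $r\ge1$ and $\eta>0$. Then there are an even $J\in C_c^\infty$ and an affinely parametrized hyperplane in $\mathcal Q$ with the following property. For all small $\epsilon$, the relative flow of (1.1) has a Poincaré map on this hyperplane that is defined on $B$ and is within $\eta$ of $T$ in $C^r(B)$.*

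The dimension is optimal, since $\dim\mathcal Q=N-1$.

One extra layer removes the restriction on the Jacobian. If $f$ is any orientation-preserving diffeomorphism of $\mathbb R^n$, then

$$T(z,s)=\big(f(z),\ \kappa s/\det Df(z)\big)$$

has constant Jacobian $\kappa$. For small $\kappa>0$, it contracts strongly toward $\{s=0\}$ over any given ball. Hyperbolic attractors persist under $C^1$-small perturbations. Hence every hyperbolic attractor of $f$ occurs, up to conjugacy, for a Poincaré map of $n+3$ symmetrically coupled fronts.

## 6. Stacked fronts in a single layer

Suppose, in addition, that $F(u+1)=F(u)+1$, with $u_-=0$ and $u_+=1$. An example with $c>0$ is

$$F(u)=u-\frac{\sin(2\pi u+\pi/4)-\sin(\pi/4)}{4\pi}.$$

Only a neighborhood of $0\le u\le N$ will matter, so $F$ may be made to saturate outside it. Consider the scalar equation

$$\partial_tu=-u+(w+\delta J_D)*F(u), \tag{6.1}$$

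where $J_D$ is the family of kernels that produces a given field $Y$ of the form (3.5). We show that $N$ stacked fronts of (6.1) move according to $Y$.

Put $\mathcal U_a=\sum_jU_{a_j}$, with $a-\Delta^*$ in a fixed large ball of $\mathcal Q$, and let $D\to\infty$. At each $x$, all but at most one of the summands are uniformly close to integers and have small derivatives. Therefore

$$\mathcal E(a)=F(\mathcal U_a)-\sum_jF(U_{a_j})$$

tends to zero in $\mathcal X$, together with its $a$-derivatives. Choose $D=D(\delta)\to\infty$ so that $\|\mathcal E\|_{C^{r+3}}\le\delta^2$.

Then $u=\mathcal U_a+\delta V$ solves (6.1) whenever (2.5) holds with

$$(mV)_j=\ell_{a_j}(V),\qquad g=\sum_kJ_D*F(U_{a_k}),$$

$$\mathcal AV=-V+w*(F'(\mathcal U_a)V)-\sum_kP_{a_k}\ell_{a_k}(V).$$

The remainder $\mathcal R$ now includes $\delta^{-2}(w+\delta J_D)*\mathcal E$. All bounds are uniform, because $\|J_D\|_{L^1}$ is bounded. We extend the coefficients to all $a$ by composing with a smooth map into the chosen region. We take this map to commute with common shifts and to be the identity over a slightly smaller ball.

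To verify the decay of $\Phi$, choose cutoffs $0\le\chi_j\le1$ that move at speed $c$ and have slope $O(1/D)$. Let $\chi_j=1$ wherever $a_j$ is the nearest front, and $\chi_j=0$ within distance $D/4$ of the other fronts. The commutator of $\chi_j$ with convolution by $w$ has norm $O(1/D)$. Each of the following also tends to zero in norm:

$$\chi_j\,(F'(\mathcal U_a)-b_{a_j}),\qquad (1-\chi_j)P_{a_j},\qquad \ell_{a_j}((1-\chi_j)\,\cdot\,),\qquad \chi_jP_{a_k}\quad(k\ne j).$$

So if $V$ solves the linear equation, then $\chi_jV$ solves the single-front equation of §2.2 with a forcing term $o(1)\|V\|$. Since $\|V\|=\max_j\|\chi_jV\|$, (2.3) gives $\|\Phi(t,a)\|\le Ce^{-\gamma t}+o(1)$ for each fixed $t$. Fixing $t$ large and iterating gives uniform exponential decay. Lemma 1 therefore applies.

It remains to identify the drift $m_j=\ell_{a_j}(V_0(a))$. By translation invariance, it is constant along $a+ct\mathbf 1$. Differentiating along this line and using (2.2) gives

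$$m_j=\ell_{a_j}(g)+\int(w*\mathcal V)_{a_j}\big[F'(\mathcal U_a)-b_{a_j}\big]V_0\,dx-\sum_{k\ne j}\ell_{a_j}(P_{a_k})\,m_k.$$

The last two terms tend to zero in $C^r$, because the derivatives of $\mathcal V$ are integrable and $V_0$ is bounded in $C^r$. The first term is $X_{J_D}(a)_j+A_{J_D}(0)$, and the added constant is the same for all $j$. Hence the relative field converges to $Y$ in $C^r$ on the smaller ball. Taking for $Y$ the fields found in §4 and §5 gives our last result.

**Theorem 7.** *Assume (H1), (H2) and $c\ne0$, with $F(u+1)=F(u)+1$, $u_-=0$ and $u_+=1$. Then the conclusions of Theorems 5 and 6 hold for the gaps between $N$ stacked fronts of a scalar equation $\partial_tu=-u+W*F(u)$, on a locally invariant attracting family of states. The kernel $W$ is even and can be taken arbitrarily close to $w$ in $L^1$.*

## 7. Discussion

Symmetric weights do not force coupled fronts to lock or separate. This is consistent with the energy functional, because a front on the line draws on an unlimited supply of energy as it advances. The response function $\rho$ shows how this supply reaches the relative positions. It is even for a standing front, and it is never even for a moving one.

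The drift $X_J$ of the Langevin system (1.2) has the same attractors as those constructed for the field. For $N\ge3$, therefore, the fronts can remain together without approaching any locked state about which to make a linear-noise approximation. We have not analyzed the effect of noise on these attractors in the full field.

Our kernels are specially constructed, with long range and many changes of sign. The map $J\mapsto X_J$ is continuous from $L^1$ to $C^r$, so the conclusions of Theorems 5 and 6 hold on open sets of even kernels. In particular, $J$ can be a finite sum of exponentials $\sum_m\alpha_me^{-|x|/\sigma_m}$, since such sums are dense. We do not know whether the two-term Mexican hat of [7] can produce chaos for some $N$. Nor do we know whether the Jacobian restriction in Theorem 6 can always be removed without an extra layer.
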